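# The optimal regret of stable Markov decision processes with compact state spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the instance dependent theory of regret from finite communicating Markov decision processes (MDPs) to compact state spaces and nonparametric models. The state follows a known contracting recursion, driven by finitely many actions and by a noise. The rewards and the law of the noise are unknown Hölder functions of the state and action. We single out an open set of models, called *locked*, on which the optimal regret is exactly $K(M)\log T$, with a finite constant that one anytime learner attains at all of them. No uniform action gap is assumed. Outside this set, every learner has regret at least $T^{1/2-o(1)}$ infinitely often, except on a meager set of models. Finally, if the contraction rate is $\lambda$ and the noise takes $m$ values, then locked models are dense as soon as $m\lambda<1$, whatever the dimension and the number of actions. This threshold is sharp.

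## 1 Introduction

This paper studies average reward regret minimization when the state space is a compact metric space and the model is only known to be Hölder. We ask for the best achievable regret on a given environment.

**Regret beyond finite MDPs.** For finite communicating MDPs the answer is $K(M)\log T$. Boone and Maillard (2025) proved the lower bound, in which $K(M)$ is the cost of the cheapest invariant measure that rejects all confusing models, and they left compact spaces open. One might expect none of this to survive there. If the best action varies over a connected state space, the Bellman gaps vanish continuously at the decision boundary, and in nonparametric contextual bandits such a boundary causes polynomial regret.

However, their bound is built on the pairs that optimal policies visit *recurrently*, and all other pairs must be reached by navigation. In a stable system, the recurrent pairs can form a thin set that avoids the decision boundary. Small gaps are then harmless, because reaching them has a fixed price. We call such models locked.

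**Contribution.** We prove three results.

1. At every locked model, the optimal regret is $K(M)\log T+o(\log T)$ with $K(M)<\infty$, and a single learner attains it (Theorems 1 and 2).
2. Up to a meager set of models, locking is necessary for any prescribed rate $o(\sqrt T)$ (Theorem 3).
3. Locked models are open and dense if $m\lambda<1$, and density can fail if $m\lambda\ge1$ (Theorem 4). In particular, logarithmic regret is generic for every deterministic contracting system.

The third result rests on a Sard-type lemma for paths (Lemma 9), which we prove by an entropy argument. Genericity is always meant in the topological sense.

**Previous work on regret lower bounds.** The bound of Lai and Robbins (1985) was extended to ergodic MDPs by Agrawal et al. (1989), Burnetas and Katehakis (1997) and Ok et al. (2018). Graves and Lai (1997) allow general state spaces, under ergodicity assumptions on a prescribed family of control laws. Boone (2025) attains the bound for finite communicating MDPs. Dong and Ma (2023) treat problems with finitely many decisions, and Wagenmaker and Foster (2023) study finite-time versions. Here there is a continuum of policies, and their stationary laws can be mutually singular.

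**Related work on regret minimization.** The bounds of Ortner and Ryabko (2012) and Lakshmanan et al. (2015) for Hölder MDPs are polynomial. Logarithmic bounds with infinitely many states, such as those of He et al. (2021), assume a uniform gap. With continuous gaps on a connected space, this forces the set of optimal actions to be the same everywhere. Dichotomies between $\log T$ and $\sqrt T$ are known for Lipschitz bandits (Kleinberg and Slivkins, 2010) and structured linear-quadratic control (Liu, 2026).

**Related work on dynamics.** The idea of locking, and of enforcing it by a distance penalty, comes from ergodic optimization (Yuan and Hunt, 1999; Contreras et al., 2001). For deterministic dynamics on a symbolic space, the density of locked rewards is known from that literature, even in Lipschitz norm (Contreras, 2016). We need it with noise and with overlapping branches. Our counting of itineraries follows the study of piecewise contractions of the interval by Nogueira et al. (2018), with Lemma 9 replacing the one-dimensional geometry.

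**Outline of the paper.** Section 2 gives the setup and Section 3 introduces locking. Sections 4 and 5 prove the lower and upper bounds. Section 6 describes generic models, and Section 7 gives examples. Two standard estimates are proved in the appendix.

## 2 Preliminaries: Formal setup and notations

**General notations.** We write $\|\phi\|$ for the uniform norm, $[\phi]_\beta$ for the $\beta$-Hölder seminorm, $\mathrm{sp}(\phi)=\max\phi-\min\phi$, and $\mu(\phi)=\int\phi\,d\mu$. Metrics on states and pairs are bounded by $1$, so $\mathrm{sp}(\phi)\le[\phi]_\beta$. For $\beta<\beta'$,
$$[\phi]_\beta\le[\phi]_{\beta'}^{\beta/\beta'}\,(2\|\phi\|)^{1-\beta/\beta'}.\tag{1}$$
Constants $C$ may change from line to line.

### 2.1 Stable Markov decision processes in average reward

The state space $(\mathcal S,d)$ is compact and the action set $\mathcal A$ is finite. On the pair space $\mathcal X=\mathcal S\times\mathcal A$, the distance is $d(s,s')$ between pairs with the same action, and $1$ otherwise. The noise space $\Xi$ is a compact metric space with a fully supported probability $\rho$. A known continuous map $f:\mathcal X\times\Xi\to\mathcal S$ gives the next state. A **path** is any sequence $(s_t,a_t,\xi_t)$ with $s_{t+1}=f(s_t,a_t,\xi_t)$.

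**Assumption 1.**

1. (*Stable*) For some $\lambda\in(0,1)$, we have $d(f(x,\xi),f(x',\xi))\le\lambda\,d(x,x')$ whenever $d(x,x')<1$.
2. (*Communicating*) From every state, some path enters any given non-empty open set of states.

Fix $\alpha\in(0,1)$, $L>0$, $\sigma\in(0,\frac12)$ and an integer $p\ge0$. Fix $\rho$-densities $Q_u:\Xi\to[\sigma,1/\sigma]$, indexed by $u\in[0,1]^p$, that define distinct laws and are Lipschitz in $u$ uniformly on $\Xi$. A **model** is a map
$$M=(r,\theta):\mathcal X\to[\sigma,1-\sigma]\times[0,1]^p$$
whose coordinates have $\alpha$-Hölder seminorm at most $L$. The class $\mathcal M$ of all models is compact in the uniform norm. The case $p=0$ is that of a known kernel.

Playing $X_t=(S_t,A_t)$ produces a reward $R_t\sim\mathrm{Ber}(r(X_t))$ and an independent noise $\xi_t\sim Q_{\theta(X_t)}$. Both are observed, and $S_{t+1}=f(X_t,\xi_t)$. Write $M(y|x)$ for the density of the outcome $y=(R,\xi)$. Write $\mathrm{KL}(M\|M')$ for the function that maps $x$ to the divergence between the two outcome laws at $x$. It is a Lipschitz function of $(M(x),M'(x))$, and it vanishes exactly where $M(x)=M'(x)$.

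**Invariant measures and traps.** Let $Ph(x)=\mathbf E[h(S_{t+1})\mid X_t=x]$. A finite measure $\mu$ on $\mathcal X$ is **invariant**, written $\mu\in\mathrm{Inv}(M)$, if $\mu(Ph-h)=0$ for every continuous $h$ on $\mathcal S$. Since $Ph$ is continuous, the limit points of the occupation measures $\frac1T\mathbf E\sum_{t\le T}\delta_{X_t}$ of any policy are invariant.

Let $\mathcal S(Z)$ be the set of states of $Z\subseteq\mathcal X$. A non-empty compact $Z$ is **forward closed** if $f(Z\times\Xi)\subseteq\mathcal S(Z)$. The support of an invariant probability is forward closed, because the noise has full support.

**Definition 1.** A **trap** is a forward closed set that has one action per state and no smaller forward closed subset.

By Zorn's lemma, every forward closed set with one action per state contains a trap. By compactness, each trap $O$ has a radius $\gamma\in(0,\frac12)$ such that states of $\mathcal S(O)$ within distance $2\gamma$ carry the same action.

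**Lemma 1.** *Let $Z$ be $\mathcal X$ or a trap. The following hold with constants independent of $M$.*

1. *For $\delta>0$, uniform play among the actions of $Z$ enters any $\delta$-ball of $\mathcal S(Z)$ in expected time at most some $H_\delta<\infty$, from any state of $\mathcal S(Z)$.*
2. *For $\beta\le\alpha$ and every $\beta$-Hölder $\phi$, there are a number $g$ and a function $h$ with $[h]_\beta\le C[\phi]_\beta$ such that*
$$g+h(s)=\max_{a:(s,a)\in Z}(\phi+Ph)(s,a)\quad\text{on }\mathcal S(Z).$$
*The **gain** $g$ is the maximum of $\mu(\phi)$ over invariant probabilities supported in $Z$.*

*If $\theta$ is Lipschitz, part 2 also holds for $\beta=1$, with $C$ depending on $M$.*

The proof is in the appendix. Taking $Z=\mathcal X$ and $\phi=r$ gives the optimal gain $g^*(M)$, a bias $h^*$, and the **Bellman gaps**
$$\Delta=g^*+h^*-r-Ph^*\ge0.$$
Invariant measures satisfy $\mu(\Delta)=\mu(g^*-r)$. A **greedy** policy plays only pairs with $\Delta=0$.

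On a trap $O$ the maximum is over a single action, so $O$ carries a unique invariant probability $\mu_O$. Its support is $O$ by minimality. We set $g_O(M)=\mu_O(r)$.

Replacing $M$ by $M'$ changes $r+Ph$ by at most $C\|M-M'\|$. Hence $g^*$ and $g_O$ are Lipschitz on $\mathcal M$. For the same reason, a greedy policy of $M'$ has regret at most $C(1+T\|M-M'\|)$ over $T$ steps in $M$.

### 2.2 Reinforcement learning and regret

A learner chooses actions from its past observations, possibly at random, without knowing the horizon. Its regret from a fixed initial state is
$$\mathrm{Reg}(T;M)=Tg^*(M)-\mathbf E^M\sum_{t\le T}R_t.$$
The Bellman equation gives
$$Tg^*-\sum_{t\le T}R_t=\sum_{t\le T}\Delta(X_t)+(\text{a martingale with bounded increments})+O(1).\tag{2}$$
We call $\mathbf E\sum\Delta(X_t)$ over a period the **cost** of that period. It differs from the regret by a bounded amount.

Requiring regret $T^{o(1)}$ on all of $\mathcal M$ can be impossible, as Section 6 shows. We use a weaker requirement.

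**Definition 2.** A learner is **reliable** if, for all $M\in\mathcal M$ and all $\epsilon,\eta>0$,
$$\mathbf P^M\Big(\sum_{t\le T}R_t\le(g^*(M)-\epsilon)T\Big)=o(T^{\eta-1}).$$

By (2) and the Markov and Azuma inequalities, every learner that is consistent in the sense of Lai and Robbins is reliable. So is every learner with a sublinear regret bound that holds with probability $1-1/T$.

## 3 Main ideas and concepts behind the bounds

### 3.1 Locking: Small gaps need not be cheap to reach

Take $\mathcal S=[0,1]$, $\mathcal A=\{0,1\}$, no noise, $f(s,a)=(s+a)/2$ and $r(s,a)=\frac14+\frac12|s-a|$. An action pays less when it was played recently. The Bellman equation holds with $g^*=\frac7{12}$ and $h^*(s)=\frac13|s-\frac12|$, and
$$\Delta(s,0)=\tfrac23(\tfrac12-s)^+,\qquad\Delta(s,1)=\tfrac23(s-\tfrac12)^+.$$
There is no uniform gap. Yet optimal play converges to the trap $\{(\frac13,1),(\frac23,0)\}$. To come near the boundary state $\frac12$, one must first repeat an action many times, and this has a cost bounded away from zero.

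**Definition 3.** A function $\phi$ is **locked on** a trap $O$ under $M$ if, for some $\kappa>0$,
$$\mu\big(\mu_O(\phi)-\phi\big)\ge\kappa\,\mu\big(d(\cdot,O)^\alpha\big)\quad\text{for all }\mu\in\mathrm{Inv}(M).$$
A model is **locked** if its reward is locked on some trap. The set of locked models is $\mathcal L$.

In a locked model, $\mu_O$ is the only optimal invariant probability. The trap is therefore unique, and we write it $O(M)$. It plays the role of the set of optimal pairs.

### 3.2 Navigation: Only departures from the trap matter

Boone and Maillard contract the optimal pairs to a single state. The next lemma is the substitute for that operation. Let $U=\{x:d(x,O)<\gamma\}$, which has at most one action per state. The **trap policy** $\pi_O$ plays this action on $\mathcal S(U)$ and plays uniformly elsewhere.

**Lemma 2.** *For every trap $O$ there is $C_O$ such that, for all $M$, all $\mu\in\mathrm{Inv}(M)$ and all $\frac\alpha2$-Hölder $\phi$,*
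$$\big|\mu\big(\phi-\mu_O(\phi)\big)\big|\le C_O\,[\phi]_{\alpha/2}\;\mu\big(d(\cdot,O)^\alpha\big).$$
*Moreover, $T$ steps of $\pi_O$ cost at most $T(g^*-g_O)+C_O$ from any state.*

*Proof.* Put $\beta=\alpha/2$. Take $h$ from Lemma 1 with $Z=O$, and extend it to $\mathcal S$ with the same seminorm. The function $\phi-\mu_O(\phi)+Ph-h$ vanishes on $O$ and has seminorm at most $C[\phi]_\beta$. Its absolute value is thus at most $C[\phi]_\beta\,d(\cdot,O)^\beta$.

Let $D(s)=d(s,\mathcal S(O))^\beta$. For $x=(s,a)\in U$ we have $d(x,O)^\beta=D(s)$, and stability gives $PD(x)\le\lambda^\beta D(s)$. So on all of $\mathcal X$,
$$d(\cdot,O)^\beta\le\frac{D-PD}{1-\lambda^\beta}+C\,\mathbf 1_{U^c}.$$
Hence there are continuous functions $v_\pm$, of span at most $C[\phi]_\beta$, with
$$\pm\big(\phi-\mu_O(\phi)\big)\le v_\pm-Pv_\pm+C[\phi]_\beta\mathbf 1_{U^c}.$$
Integrate against $\mu$ and use $\mathbf 1_{U^c}\le\gamma^{-\alpha}d(\cdot,O)^\alpha$ to get the first claim. For the second, take $\phi=r$ and sum along a trajectory of $\pi_O$. That trajectory enters $U$ in bounded expected time and never leaves it. ∎

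**Lemma 3 (Locking is robust).** *Let an $\alpha$-Hölder function $\phi$ be locked on $O$ under $M$. Suppose that $M_k\to M$, that $\phi_k\to\phi$ uniformly and that $\sup_k[\phi_k]_\alpha<\infty$. Then $\phi_k$ is locked on $O$ under $M_k$ for large $k$. In particular, $\mathcal L$ is open and $O(\cdot)$ is locally constant on it.*

*Proof.* Under $M$, the gain of $\phi+\kappa\,d(\cdot,O)^\alpha$ is $g=\mu_O(\phi)$. Lemma 1 gives an $\alpha$-Hölder $h$ with
$$\Gamma:=g+h-Ph-\phi\ge\kappa\,d(\cdot,O)^\alpha.$$
Since $\mu_O(\Gamma)=0$, the function $\Gamma$ vanishes on $O$.

Set $\psi_k=\phi_k-\phi+(P_k-P)h$, so that $\phi_k=g+h-P_kh-\Gamma+\psi_k$. By (1), $[\psi_k]_{\alpha/2}\to0$. Let $\mu_O^k$ be the invariant probability of $O$ under $M_k$. For $\mu\in\mathrm{Inv}(M_k)$, Lemma 2 yields
$$\mu\big(\mu_O^k(\phi_k)-\phi_k\big)=\mu(\Gamma)-\mu\big(\psi_k-\mu_O^k(\psi_k)\big)\ge\big(\kappa-C_O[\psi_k]_{\alpha/2}\big)\,\mu\big(d(\cdot,O)^\alpha\big).\qquad∎$$

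## 4 An asymptotic regret lower bound

The **confusing set** of a locked model is
$$\mathrm{Cnf}(M)=\{M'\in\mathcal M:\ M'=M\text{ on }O(M),\ g^*(M')>g^*(M)\}.$$

**Theorem 1 (Regret lower bound).** *Let $M$ be locked. Every reliable learner satisfies $\liminf_T\mathrm{Reg}(T;M)/\log T\ge K(M)$, where*
$$K(M)=\inf\Big\{\mu(\Delta):\ \mu\in\mathrm{Inv}(M),\ \ \mu\big(\mathrm{KL}(M\|M')\big)\ge1\ \text{ for all }M'\in\mathrm{Cnf}(M)\Big\}.\tag{LB}$$
*This constant is finite. It is positive if and only if $\mathrm{Cnf}(M)\ne\emptyset$.*

**Outline of the section.** Normalized visit measures have unbounded mass near the trap, so we do not take their limit. We use a dual form of (LB) instead, as Van Parys and Golrezaei (2020) do for structured bandits. The dual form also gives the regularity of $K$ that our learner needs.

### 4.1 Duality: Paying a bonus for information

**Lemma 4.** *Let $M$ be locked on $O$ and let $0<K'<K(M)$. There are $M_1,\dots,M_N\in\mathrm{Cnf}(M)$ and weights $\omega_i\ge0$ of sum $K'$ such that $r+\sum_i\omega_i\mathrm{KL}(M\|M_i)$ is locked on $O$ under $M$.*

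*Proof.* Pick $K''\in(K',K(M))$, and let $B=\{\mu\in\mathrm{Inv}(M):\mu(\Delta)\le1\}$. By scaling in (LB), each $\mu\in B$ satisfies
$$\inf_{M'\in\mathrm{Cnf}(M)}\mu(\mathrm{KL}(M\|M'))\le1/K(M).$$
If $M'$ and $M''$ are confusing, then $\phi=\mathrm{KL}(M\|M')-\mathrm{KL}(M\|M'')$ vanishes on $O$. Lemma 2, locking and (1) give $|\mu(\phi)|\le C\|M'-M''\|^{1/2}$ for all $\mu\in B$. A fine enough finite net $M_1,\dots,M_N$ of $\mathrm{Cnf}(M)$ therefore satisfies
$$\min_i\mu(\mathrm{KL}(M\|M_i))\le1/K''\quad\text{for all }\mu\in B.$$

The vectors $(\mu(\mathrm{KL}(M\|M_i)))_i$ with $\mu\in B$ form a convex set that misses $(1/K'',\infty)^N$. Separating the two sets gives a probability vector $w$ with $\sum_iw_i\mu(\mathrm{KL}(M\|M_i))\le1/K''$ on $B$. By homogeneity, $\omega=K'w$ satisfies
$$\sum_i\omega_i\,\mu(\mathrm{KL}(M\|M_i))\le\frac{K'}{K''}\,\mu(\Delta)\quad\text{on }\mathrm{Inv}(M).$$
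The bonus vanishes on $O$, so locking persists with constant $(1-K'/K'')\kappa$. ∎

*Proof of Theorem 1.* Let $M'$ be confusing. Let $E$ be the event that the average reward up to time $T$ is at most $\frac12(g^*(M)+g^*(M'))$. By (2), $\mathbf P^M(E)\to1$. Reliability gives $\mathbf P^{M'}(E)\le T^{-1+o(1)}$. The chain rule and data processing then yield
$$\mathbf E^M\sum_{t\le T}\mathrm{KL}(M\|M')(X_t)\ge\mathbf P^M(E)\log\frac1{\mathbf P^{M'}(E)}-\log2\ge(1-o(1))\log T.$$
The function of Lemma 4 has gain $g^*(M)$. By its Bellman equation, its expected sum over $T$ steps is at most $Tg^*(M)+C$. Therefore
$$\mathrm{Reg}(T;M)\ge\sum_i\omega_i\,\mathbf E^M\sum_{t\le T}\mathrm{KL}(M\|M_i)(X_t)-C\ge(K'-o(1))\log T.$$
Let $K'$ increase to $K(M)$. If $K(M)=0$, the bound follows directly from (2).

For finiteness, Lemma 3 shows that $g^*=g_O$ near $M$. Confusing models violate this equality, so they lie at distance at least some $\delta>0$ from $M$. An invariant probability $\mu$ of uniform play has full support by Assumption 1. The continuous function $M'\mapsto\mu(\mathrm{KL}(M\|M'))$ thus has a positive minimum on $\{\|M'-M\|\ge\delta\}$, and a multiple of $\mu$ is feasible.

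Finally, if some $M'$ is confusing, Lemma 2 and locking give $1\le\mu(\mathrm{KL}(M\|M'))\le C\mu(\Delta)$ for every feasible $\mu$. Otherwise $\mu=0$ is feasible. ∎

### 4.2 Regularity of the lower bound

**Lemma 5.** *The function $K$ is lower semicontinuous on $\mathcal L$.*

*Proof.* Let $M^k\to M\in\mathcal L$. We may assume that $K(M)>0$ and that every $M^k$ is locked on $O=O(M)$. Take $K'$, $M_i$ and $\omega_i$ from Lemma 4. For each coordinate $u$ of $M^k$, form the envelopes
$$u^-(x)=\max_{y\in O}\{u(y)-Ld(x,y)^\alpha\},\qquad u^+(x)=\min_{y\in O}\{u(y)+Ld(x,y)^\alpha\}.$$
Clip the corresponding coordinate $v$ of $M_i$ to $[u^-,u^+]$. The result has seminorm at most $L$, lies pointwise between $u$ and $v$, and equals $u$ on $O$. This defines a model $M_i^k\in\mathcal M$.

As $v$ lies between the envelopes built from $M$, we have $\|M_i^k-M_i\|\le\|M^k-M\|$. By continuity of $g^*$, it follows that $M_i^k\in\mathrm{Cnf}(M^k)$ for large $k$.

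By Lemma 3, $r^k+\sum_i\omega_i\mathrm{KL}(M^k\|M_i^k)$ is eventually locked on $O$ under $M^k$. Every $\mu$ that is feasible for $M^k$ then satisfies $\mu(g^*(M^k)-r^k)\ge\sum_i\omega_i=K'$. ∎

## 5 Tightness of the lower bound

**Theorem 2 (Matching learner).** *There is a reliable learner such that, for every locked model $M$ and every initial state,*
$$\mathrm{Reg}(T;M)=K(M)\log T+o(\log T).$$

**Outline of the section.** We build a test that certifies a trap at nearly optimal cost. We place it in an estimate-then-test round, in the manner of Dong and Ma (2023). The learner multiplies the evidence of successive rounds, as in e-value methods (see, e.g., Degenne and Serré, 2026), and exploits each trap for a time set by its evidence.

### 5.1 Exploration and co-exploration: Certifying a trap

**Lemma 6.** *Let $M_0$ be locked on $O$ and let $\epsilon>0$. There are an open neighborhood $V$ of $M_0$, constants $C,c>0$ and, for each $\ell\ge1$, a test of fixed length at most $C\ell$, such that from any state:*

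1. *If $g^*(M)-g_O(M)\ge\epsilon$, the test accepts with probability at most $e^{-\ell}$.*
2. *If $M\in V$, then $M$ is locked on $O$, the test accepts with probability at least $1-e^{-c\ell}$, and it costs at most $(K(M)+\epsilon)\ell+C$.*

*Proof.* **Step 1: The measure.** The set $\mathcal C=\{M:g^*(M)-g_O(M)\ge\epsilon\}$ is compact. Choose $\mu\in\mathrm{Inv}(M_0)$ with $\mu(\Delta)<K(M_0)+\epsilon/2$ that satisfies the constraints of (LB) strictly.

A model $M\in\mathcal C$ that agrees with $M_0$ on $O$ is confusing. Any other model has $\mu_O(\mathrm{KL}(M_0\|M))>0$. So the increasing open sets
$$\{M:(\mu+j\mu_O)(\mathrm{KL}(M_0\|M))>1\},\qquad j\ge1,$$
cover $\mathcal C$. For some $j$ and some $\zeta>0$, the measure $\nu=\mu+j\mu_O$ therefore satisfies $\nu(\mathrm{KL}(M_0\|M))\ge1+4\zeta$ on $\mathcal C$. The added term is co-exploration, and it is free: $\nu(\Delta)=\mu(\Delta)$. Let $\tau$ be the mass of $\nu$.

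**Step 2: Playing the measure.** A *cycle* lasts $H$ steps. Draw $z$ from the state marginal of $\nu/\tau$, and play uniformly until the state is within $\delta<1$ of $z$. Then start a virtual state at $z$ and update it through $f$, using the actual actions and noises. Draw each action from the conditional law of $\nu$ given the virtual state.

After $t$ such steps, the true and virtual states are within $\delta\lambda^t$. Under $M_0$, the whole virtual trajectory is thus within total variation $C\delta^\alpha$ of a stationary chain with marginal $\nu/\tau$. By Lemma 1, every $\alpha$-Hölder $\phi$ satisfies
$$\Big|\frac\tau H\,\mathbf E^{M_0}\sum_{t\le H}\phi(X_t)-\nu(\phi)\Big|\le C\tau[\phi]_\alpha\Big(\delta^\alpha+\frac{H_\delta}H\Big).$$
Choose $\delta$ small and then $H$ large. The normalized expectation is then at least $1+3\zeta$ for all $\phi=\mathrm{KL}(M_0\|M)$ with $M\in\mathcal C$. It is at most $K(M_0)+2\epsilon/3$ for $\phi=g^*(M_0)-r_0$.

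**Step 3: The test.** Choose $M_1,\dots,M_N\in\mathcal C$ such that every $M\in\mathcal C$ has $\sup_{x,y}|\log(M(y|x)/M_i(y|x))|\le\zeta/\tau$ for some $i$. Run $J=\lceil\tau\ell/H\rceil$ cycles. Accept if the log-likelihood ratio of $M_0$ against each $M_i$ is at least $(1+\zeta)JH/\tau$.

For $M\in\mathcal C$, acceptance forces the likelihood ratio of $M_0$ against $M$ to be at least $e^\ell$. Markov's inequality gives part 1.

The law of a cycle is continuous in $M$ in total variation, uniformly in the initial state. By Lemmas 3 and 5, there is a neighborhood $V$ of models locked on $O$ under which each cycle has

- expected log-likelihood increments at least $(1+2\zeta)H/\tau$, and
- expected regret at most $(K(M)+\epsilon)H/\tau$.

Azuma's inequality and (2) give part 2. ∎

### 5.2 Rounds

The following estimate is proved in the appendix.

**Lemma 7.** *For every $\delta>0$ there are $C,c>0$ and an estimator $\hat M$, with values in a finite subset of $\mathcal M$, such that $t$ steps of uniform play give $\mathbf P^M(\|\hat M-M\|>\delta)\le Ce^{-ct}$, for every model and initial state.*

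Write the open set $\mathcal L$ as an increasing union of compact sets $F_n$. By Lemma 3, the traps $O(M)$ with $M\in F_n$ form a finite set $\mathcal O_n$. A locked model has only one optimal trap. By compactness, there is thus $\epsilon_n\in(0,1/n]$ with
$$g^*(M)-g_O(M)\ge\epsilon_n\quad\text{for all }M\in F_n\text{ and }O\in\mathcal O_n\setminus\{O(M)\}.\tag{3}$$
Cover $F_n$ by finitely many neighborhoods $V_j$ from Lemma 6, with centers in $F_n$ and $\epsilon=\epsilon_n$. Choose $\delta\le1/n$ such that every closed $2\delta$-ball centered in $F_n$ lies in some $V_j$.

A **round of level $n$** has an integer parameter $\ell$ and lasts $\ell^2$ steps.

1. Play uniformly for $\lceil\sqrt\ell\rceil$ steps, and compute $\hat M$ with accuracy $\delta$.
2. If the closed $\delta$-ball around $\hat M$ lies in some $V_j$, run the test of the first such $j$. If the test accepts, the round **certifies** the trap $O$ of that test.
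3. For the remaining steps, play $\pi_O$ if $O$ was certified, and a greedy policy of $\hat M$ otherwise.

For $\ell=\ell_n$ large enough, the following hold from any state.

- **(a)** In every model, the round costs at most $C\ell_n^2/n$, with $C$ independent of $n$. For $O\in\mathcal O_n$, a period of $\ell_n^2$ steps of $\pi_O$ costs at most $(g^*-g_O+1/n)\ell_n^2$.
- **(b)** A trap with $g^*(M)-g_O(M)\ge\epsilon_n$ is certified with probability at most $e^{-\ell_n}$.
- **(c)** If $M\in F_n$, the round certifies $O(M)$ with probability at least $1-1/n$, and it costs at most $(K(M)+2/n)\ell_n$.

To check these, fix $n$ and let $\ell\to\infty$. Property (b) is part 1 of Lemma 6.

For (a), the first two stages last $O(\ell)$ steps. With probability tending to one, the estimate is accurate and any certified trap has $g^*-g_O<1/n$. The last stage then costs at most $C\ell^2/n+O(1)$. The claim about $\pi_O$ is Lemma 2.

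For (c), an accurate estimate selects some $V_j$ that contains $M$. The cost is then bounded by
$$O(\sqrt\ell)+(K(M)+1/n)\ell+O(\ell^2e^{-c\sqrt\ell}),$$
where the last term covers a failure of the estimate or of the test.

### 5.3 Exploitation: Proof of Theorem 2

Take $\ell_n$ increasing to infinity. Round $k$ has level $n(k)$, where $n(k)$ increases to infinity so slowly that $\ell_{n(k)}^2=O(k^{1/4})$ and $|\mathcal O_{n(k)}|=O(k)$. Define the evidence
$$W_k(O)=\sum_{i\le k}\ell_{n(i)}\,\mathbf 1\{\text{round }i\text{ certifies }O\}.$$
If round $k$ certifies $O$, the learner plays $\pi_O$ for $\lfloor e^{W_k(O)-k}\rfloor$ **blocks** of $\ell_{n(k)}^2$ steps before starting round $k+1$.

**Wrong traps.** Fix $M$ and $k_0$. Call a trap *bad* if, in every round $k\ge k_0$, its conditional probability of being certified is at most $e^{-\ell_{n(k)}}$. Each such round at most doubles the conditional mean of $e^{W_k(O)}$. Hence $\mathbf E\,e^{W_k(O)}\le C2^k$, with $C$ depending only on $k_0$. Summing over traps and rounds,
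$$\mathbf E[\text{total length of the blocks of bad traps}]\le C\sum_kk^2(2/e)^k<\infty.\tag{4}$$

**Reliability.** Fix any $M\in\mathcal M$ and $\epsilon>0$. For $k_0$ large, (b) shows that all traps with $g^*-g_O\ge\epsilon$ are bad. By (a), from round $k_0$ on, each round and each block of another trap has conditional cost at most $2\epsilon$ times its length. The time before round $k_0$ is bounded.

At most $T$ rounds and blocks start by time $T$, and each has length $O(T^{1/4})$. By Azuma's inequality, their total gap exceeds the sum of their conditional costs by $\epsilon T$ with probability $e^{-\Omega(\sqrt T)}$. By (4), bad blocks last more than $\epsilon T$ steps with probability $O(1/T)$. Thus $\sum_{t\le T}\Delta(X_t)\le C\epsilon T$ with probability $1-O(1/T)$, where $C$ does not depend on $\epsilon$. Reliability follows from (2).

**Regret.** Let $M$ be locked on $O$, and choose $k_0$ with $M\in F_{n(k_0)}$. By (3) and (b), all other traps are bad. The consecutive blocks of $\pi_O$ that follow a round cost at most $C_O$ in total. Since gaps are non-negative, (c) and (4) give
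$$\mathrm{Reg}(T;M)\le C+\sum_{k\ge k_0}\mathbf P(\text{round }k\text{ starts by time }T)\,\big(K(M)+o_k(1)\big)\ell_{n(k)}.$$

Let $\Sigma_k=\sum_{i\le k}\ell_{n(i)}$. Both $k$ and $\ell_{n(k+1)}$ are $o(\Sigma_k)$. If round $k+1$ starts by time $T$, then the last exploitation of $O$, if any, has ended. This implies $W_k(O)\le k+\log(T+1)$.

Fix $\epsilon\in(0,\frac12)$. By (c) and Azuma's inequality,
$$\mathbf P\big(W_k(O)\le(1-\epsilon)\Sigma_k\big)\le e^{-\Omega(\sqrt k)}.$$
The rounds $k+1$ with $(1-2\epsilon)\Sigma_k\ge\log(T+1)$ therefore contribute $O(1)$ to the sum. The other rounds contribute at most $(K(M)+o(1))\log T/(1-2\epsilon)$. Let $\epsilon\to0$. The reverse inequality is Theorem 1. ∎

## 6 The regret of generic models

A subset of $\mathcal M$ is **meager** if it is a countable union of nowhere dense sets. By Baire's theorem, its complement is dense.

**Theorem 3 (Dichotomy).** *Fix any learner and any positive rate $\psi(T)=o(\sqrt T)$. The models that are not locked and satisfy $\mathrm{Reg}(T;M)=O(\psi(T))$ form a meager set.*

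**Theorem 4 (Threshold).** *Suppose that the noise takes $m$ values.*

1. *If $m\lambda<1$, then $\mathcal L$ is open and dense in $\mathcal M$.*
2. *For all $m$ and $\lambda$ with $m\lambda\ge1$, there is a system satisfying Assumption 1 for which $\mathcal L$ is not dense.*

Below the threshold, the learner of Theorem 2 thus has exactly optimal logarithmic regret on an open dense set. At the threshold, there can be an open set in which every learner generically has polynomial regret.

### 6.1 Reshaping the Bellman gaps

Call a model **regular** if it is Lipschitz, $[r]_\alpha<L$ and $\sigma<r<1-\sigma$. Regular models are dense. Indeed, replace each coordinate $u$ by
$$x\mapsto\min_y\big\{u(y)+\min\big(Ld(x,y)^\alpha,\,Nd(x,y)\big)\big\}$$
with $N$ large, and then shrink $r$ slightly towards $\frac12$. For a regular model, Lemma 1 lets us choose $\Delta$ Lipschitz.

**Lemma 8.** *Let $M$ be regular. Let $\Gamma_\eta\ge0$ be uniformly Lipschitz functions with $\|\Gamma_\eta-\Delta\|\le\eta$. For small $\eta$, the model $M_\eta=(r_\eta,\theta)$ with $r_\eta=r+\Delta-\Gamma_\eta$ is regular, and*
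$$\mu\big(g^*(M)-r_\eta\big)=\mu(\Gamma_\eta)\quad\text{for all }\mu\in\mathrm{Inv}(M).$$
*If each $\Gamma_\eta$ vanishes on some trap, then $M$ is in the closure $\overline{\mathcal L}$.*

*Proof.* Since $\alpha<1$, inequality (1) gives $[\Delta-\Gamma_\eta]_\alpha=O(\eta^{1-\alpha})$. So $M_\eta$ is regular for small $\eta$. The identity follows from $\mu(g^*-r)=\mu(\Delta)$. If $\Gamma_\eta$ vanishes on a trap $O$, the identity shows that $r_\eta-\eta\,d(\cdot,O)^\alpha$ is locked on $O$ with $\kappa=\eta$. These rewards are admissible for small $\eta$, and they converge to $r$. ∎

### 6.2 Ties: Proof of Theorem 3

Call a model **tied** if it has two optimal invariant probabilities.

**Step 1: Regular tied models are dense outside $\overline{\mathcal L}$.** Let $M\notin\overline{\mathcal L}$ be regular, and let $\nu$ be an optimal invariant probability. Its support is forward closed and lies in $\{\Delta=0\}$. By Lemma 8 with $\Gamma_\eta=\Delta$, the support contains no trap. It must therefore contain two pairs $(s,a)$ and $(s,b)$ with $a\ne b$.

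Take $\Gamma_\eta=(\Delta-\eta)^+$. It vanishes on $B\times\{a\}$ for some open ball $B$ around $s$. Consider the policy that plays $a$ on $B$ and is greedy for $M$ elsewhere, and let $\nu'$ be a limit point of its occupation measures. Then $\nu'(\Gamma_\eta)=\nu(\Gamma_\eta)=0$, so both measures are optimal in $M_\eta$. They differ, since only $\nu$ charges the open set $B\times\{b\}$.

**Step 2: Ties force regret $\sqrt T$ nearby.** Let $M$ be regular, with optimal invariant probabilities $\nu_+\ne\nu_-$. Choose a Lipschitz $\phi$ with $\nu_+(\phi)-\nu_-(\phi)=1$. For small $\epsilon$, the models $M_\pm=(r\pm\epsilon\phi,\theta)$ belong to $\mathcal M$, and $g^*(M_\pm)\ge g^*(M)\pm\epsilon\nu_\pm(\phi)$.

These models share the kernel of $M$, so $\mathbf E^{M_\pm}\sum_{t\le T}r(X_t)\le Tg^*(M)+C$. Consequently,
$$\mathrm{Reg}(T;M_+)+\mathrm{Reg}(T;M_-)\ge\epsilon T-\epsilon\,\big(\mathbf E^{M_+}-\mathbf E^{M_-}\big)\sum_{t\le T}\phi(X_t)-C.$$
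By Pinsker's inequality, the laws of the history under $M_+$ and $M_-$ are within total variation $C\epsilon\sqrt T$. Taking $\epsilon=c/\sqrt T$ with $c$ small makes the right side at least $\frac c2\sqrt T-C$.

**Step 3: Category.** At a fixed horizon, the regret is continuous in the model. So the sets
$$E_j=\{M\notin\mathcal L:\ \mathrm{Reg}(T;M)\le j\psi(T)\text{ for all }T\}$$
are closed. A non-empty open subset of $E_j$ would avoid $\overline{\mathcal L}$. It would then contain a regular tied model by Step 1, contradicting Step 2. Hence every $E_j$ is nowhere dense. ∎

### 6.3 Paths rarely linger on a level set

Let $\Xi$ be finite. To apply Lemma 8, we need a nearly greedy policy whose recurrent states avoid its own decision boundary. The difficulty is that moving the boundary also moves those states. We first show that most boundaries are visited with zero frequency, by all paths at once.

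A **stationary law** is any shift-invariant probability on the compact space of infinite paths. Its noise need not have the law prescribed by a model.

**Lemma 9.** *Let $\phi:\mathcal S\to\mathbb R$ be Lipschitz. For Lebesgue-almost every $z$, no stationary law gives positive probability to the event $\{\phi(s_1)=z\}$.*

*Proof.* Fix $\epsilon>0$. The set of pairs $(z,\nu)$ with $\nu$ stationary and $\nu(\phi(s_1)=z)\ge\epsilon$ is compact, by the portmanteau theorem. Suppose that its projection on $\mathbb R$ has measure $v>0$. Select a law $\nu_z$ for each $z$ in the projection, in a Borel way. Draw $z$ uniformly from the projection, and then draw a path from $\nu_z$.

Partition $\mathcal S$ into finitely many Borel cells of diameter less than $1$. Let $Y_t$ record the cell of $s_t$, the action $a_t$ and the noise $\xi_t$. We bound the mutual information $I(z;Y_1^k)$ in two incompatible ways.

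By stability, $Y_1^k$ determines $s_{k+1}$ up to $\lambda^k$. It thus gives an estimate of $z$ that is accurate to $C\lambda^k$ with probability at least $\epsilon$. If $z$ were independent of $Y_1^k$, this probability would be at most $2C\lambda^k/v$. Data processing gives
$$I(z;Y_1^k)\ge\epsilon k\log(1/\lambda)-O(1).\tag{5}$$

On the other hand, the conditional entropy $\mathrm H(Y_1^k|z)$ is subadditive in $k$. So $\mathrm H(Y_1^k|z)/k$ converges to its infimum $\bar H$. Given $\zeta>0$, choose $j$ with $\mathrm H(Y_1^j|z)\le j(\bar H+\zeta)$. Let $\tilde z$ be a finite quantization of the law of $Y_1^j$ under $\nu_z$. Entropy is uniformly continuous on a finite simplex, so a fine quantization ensures $\mathrm H(Y_1^j|\tilde z)\le j(\bar H+2\zeta)$. The path remains stationary given $\tilde z$, whence
$$I(z;Y_1^k)=\mathrm H(Y_1^k)-\mathrm H(Y_1^k|z)\le\mathrm H(\tilde z)+\lceil k/j\rceil\,j(\bar H+2\zeta)-k\bar H=2\zeta k+O(1).$$
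For small $\zeta$ this contradicts (5). Hence $v=0$ for every $\epsilon$. ∎

The upper bound in this proof is the classical affinity of the entropy rate.

### 6.4 Greedy policies have traps: Proof of Theorem 4

**Proposition 10.** *Assume $m\lambda<1$, and let $\Delta$ be any Lipschitz function on $\mathcal X$. For $c\in\mathbb R^{\mathcal A}$, call a pair $(s,a)$ $c$-greedy if $a$ minimizes $\Delta(s,a)+c_a$. For almost every $c$, there is a trap made of $c$-greedy pairs.*

*Proof.* Let $\phi_{ab}=\Delta(\cdot,a)-\Delta(\cdot,b)$. For almost every $c^0$, each difference $c_b^0-c_a^0$ with $a\ne b$ satisfies the conclusion of Lemma 9 for $\phi_{ab}$. Fix such a $c^0$. Choose $\epsilon>0$ with $m\lambda|\mathcal A|^\epsilon<1$.

**Step 1: Near ties are rare on every path.** Call a state $s$ *$\delta$-ambiguous* if $|\phi_{ab}(s)+c_a^0-c_b^0|\le\delta$ for some $a\ne b$. We claim that, for some $n$ and for $\delta=1/n$, any $n$ consecutive states of any path include at most $\epsilon n$ ambiguous ones.

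Otherwise, take a counterexample for each $n$ and average the point masses at its first $n$ shifts. A limit point is a stationary law under which $s_1$ is $\delta$-ambiguous with probability at least $\epsilon$, for every $\delta>0$. That law charges an exact tie, contrary to the choice of $c^0$.

**Step 2: Greedy paths have few endpoints.** Let $B$ be the open cube of radius $\delta/4$ around $c^0$. Take a finite net of $\mathcal S$, of radius less than $1$ and so small that each $\phi_{ab}$ varies by at most $\delta/2$ within that radius.

Consider a $c$-greedy path of length $k$, with $c\in B$. Replay its actions and noises from a net point near its initial state. By stability, the two paths stay within the radius of the net. If a replayed state is not $\delta$-ambiguous, the action at that step must be the unique $c^0$-greedy action of the replayed state.

For a given net point and noise sequence, the possible action sequences therefore form a tree that branches only at ambiguous replayed states. By Step 1, it branches at most $\epsilon(k+n)$ times along each branch, so it has at most $|\mathcal A|^{\epsilon(k+n)}$ leaves. Hence the endpoints of all these greedy paths lie within $\lambda^k$ of a set $E_k$ that does not depend on $c\in B$, with
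$$|E_k|\le C\,(m|\mathcal A|^\epsilon)^k.$$

**Step 3: Most offsets leave no tie.** A tie at such an endpoint forces some $c_b-c_a$ to lie within $C\lambda^k$ of $\phi_{ab}(E_k)$. The offsets $c\in B$ for which this happens have measure $O((m\lambda|\mathcal A|^\epsilon)^k)$, which tends to zero. So for almost every $c\in B$, there is $k$ such that no $c$-greedy path of length $k$ ends at a tie.

For such $c$ and $k$, the set of endpoints is non-empty and compact, and each endpoint has a single greedy action. The resulting set of pairs is compact. It is forward closed, as one sees by extending a path by one step and dropping its first step. It therefore contains a trap.

Countably many cubes $B$ cover almost all of $\mathbb R^{\mathcal A}$, which completes the proof. ∎

*Proof of Theorem 4.* Openness is Lemma 3. For density, let $M$ be regular, with Lipschitz gaps $\Delta$. For each $\eta>0$, Proposition 10 gives $c\in[0,\eta]^{\mathcal A}$ such that
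$$\Gamma_\eta(s,a)=\Delta(s,a)+c_a-\min_b\{\Delta(s,b)+c_b\}$$
vanishes on a trap. The minimum lies in $[0,\eta]$, so $\|\Gamma_\eta-\Delta\|\le\eta$. These functions are non-negative and uniformly Lipschitz. Lemma 8 gives $M\in\overline{\mathcal L}$, which proves part 1.

For part 2, take $\mathcal S=[0,1]$, two actions and $p=0$. Let the noise be uniform on $\{0,\dots,m-1\}$, and let $f(s,a,\xi)=(s+\xi)/m$. Assumption 1 holds because $1/m\le\lambda$. Every forward closed set covers $[0,1]$, so by connectedness a trap plays a constant action. Consider the non-empty open set of models in which each action has the strictly larger reward at some state. The stationary law of the state is uniform under every policy, so no constant action is optimal in these models. None of them is locked. ∎

## 7 Instantiation in classical settings

### 7.1 Example: Finite communicating MDPs

With the discrete metric on a finite state space, stability is vacuous. This gives finite communicating MDPs with known transition supports. Traps are the recurrent classes of deterministic policies, and (LB) takes the form of the program of Boone and Maillard (2025).

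### 7.2 Example: Switched systems and satiation

Let $S_{t+1}=B_{A_t}S_t+b_{A_t}+\xi_t$ in $\mathbb R^N$, with $\|B_a\|\le\lambda$ and compactly supported noise. Take the attractor of the recursion as state space, rescaled to diameter at most $1$. Theorems 1 to 3 apply, including for continuous noise. Related recursions model satiation in recommender systems (Leqi et al., 2021).

Without noise, Theorem 4 applies for every $\lambda<1$. For instance, $f(s,a)=(s+a)/2$ with $a\in\{0,1\}^N$ has the whole cube $[0,1]^N$ as state space. Its generic regret is $K(M)\log T+o(\log T)$ in every dimension.

### 7.3 Example: Environments with fading memory

Let the state be the infinite past of actions and observations, the latter in an alphabet of size $m$. Put two pasts at distance $\lambda^k$ when exactly their $k$ most recent symbols agree. The Hölder condition then says that the influence of the past decays at rate $\lambda^\alpha$. Any geometric rate can be written in this way with $\lambda<1/m$ and $\alpha<1$. So optimal logarithmic regret is generic for these history-based environments, at every geometric rate of forgetting.

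## 8 Conclusion, future work and conjectures

For stable systems with compact state spaces, locking separates logarithmic from polynomial regret, up to a meager set of models. On locked models the exact constant is given by invariant measures and confusing models, as in the finite case. Locking is generic when contraction beats the branching of the noise.

**Stronger genericity.** Our results do not show that a random model is almost surely locked. They also need $\alpha<1$, in Lemma 8. We conjecture that for $m\lambda<1$, locking is dense in the Lipschitz norm as well. This would be a stochastic analogue of the theorem of Contreras (2016).

**Extensions.** Our learner knows the map $f$ and observes the noise. It is built from finite covers, so we claim neither computational efficiency nor a useful finite-time bound. Removing these restrictions, and treating dynamics that contract only on average, remain open.

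## A Supplementary proofs

### A.1 Proof of Lemma 1

In both cases, the set of actions allowed by $Z$ is the same at any two states closer than some $\gamma\in(0,1)$. Every non-empty open subset of $\mathcal S(Z)$ can be reached inside $Z$ from every state of $\mathcal S(Z)$. For $Z=\mathcal X$ this is Assumption 1. For a trap, the closure of the reachable pairs is forward closed, so it is the whole trap.

**Part 1.** Let the noise have law $\rho$. The probability that uniform play enters a given non-empty open set within $n$ steps is lower semicontinuous in the initial state. For each initial state, it is positive for large $n$. By compactness, it is bounded below for some fixed $n$. Apply this to a finite cover by balls of radius $\delta/2$. Under any model, the probability loses at most a factor $\sigma^n$. Iterating gives a geometric tail for the hitting time.

**Part 2.** Shift $\phi$ so that $0\le\phi\le[\phi]_\beta$. For $b<1$, let $V$ be the continuous solution of the discounted equation $V=\max_a(\phi+bPV)$ on $\mathcal S(Z)$. Let $\omega$ be its modulus of continuity. For $t<\gamma$, stability gives
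$$\omega(t)\le[\phi]_\beta t^\beta+Ct^\beta\,\mathrm{sp}(V)+b\,\omega(\lambda t).$$
Iterating, we obtain $\omega(t)\le C_1([\phi]_\beta+\mathrm{sp}(V))t^\beta$, with $C_1$ independent of $b$.

From any state, play uniformly until the state is within $\delta$ of a maximizer of $V$. Since $0\le(1-b)V\le[\phi]_\beta$, this shows that
$$\mathrm{sp}(V)\le H_\delta[\phi]_\beta+\omega(\delta).$$
Choose $\delta<\gamma$ with $C_1\delta^\beta\le\frac12$. Then $\mathrm{sp}(V)$, and hence $[V]_\beta$, is at most $C[\phi]_\beta$.

Let $b\to1$ and apply the Arzelà–Ascoli theorem to $V-\min V$. This yields $(g,h)$. Integrating the equation gives $\mu(\phi)\le g$ for every invariant probability supported in $Z$. A limit point of the occupation measures of a maximizing policy attains equality. If $\theta$ is Lipschitz, the same argument works for $\beta=1$. ∎

### A.2 Proof of Lemma 7

Suppose that $\|M-M'\|>\delta$. The two models differ by at least $\delta/2$ on a ball of pairs whose radius depends only on $\delta$. By compactness and the injectivity of $Q$, their outcome laws are uniformly separated in total variation on that ball.

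By Lemma 1, uniform play visits the ball within a fixed number $H$ of steps with probability bounded below. The laws of $H$ steps under $M$ and $M'$ are therefore uniformly separated in total variation, from any state. Their Hellinger affinity is at most $e^{-cH}$, for some $c>0$ depending only on $\delta$. By the Markov property, the likelihood ratio $\Lambda_t$ of $M'$ against $M$ satisfies
$$\mathbf E^M\sqrt{\Lambda_t}\le e^{-c(t-H)}.$$

Take a finite net of $\mathcal M$ that approximates every log-density within $c$, and let $\hat M$ maximize the likelihood over this net. The event $\hat M=M'$ implies $\Lambda_t\ge e^{-ct}$. By Markov's inequality, it has probability at most $e^{cH-ct/2}$. A union bound over the net points at distance more than $\delta$ from $M$ concludes the proof. ∎
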